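# Sparse component analysis of overcomplete mixtures: counterexamples and a short proof of a corrected uniqueness theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Georgiev, Theis and Cichocki gave conditions under which an $m\times N$ data matrix should factor uniquely as $X=AS$, where any $m$ of the $n$ columns of $A$ are independent and each column of $S$ has at most $m-1$ nonzero entries. Their theorem is false as printed, so it cannot be proved at full strength. Explicit examples show that both existence and uniqueness can fail.

This paper proves a corrected theorem by elementary counting. Suppose that all $h=\binom n{m-1}$ hyperplanes spanned by columns of $A$ are sampled, and that each sample lies in only one of them. Then the original $m$ samples per hyperplane give uniqueness for almost every choice of the nonzero source values. With $(m-2)h+1$ samples in general position in each hyperplane, uniqueness always holds, and for $n\ge m\ge3$ this number cannot be lowered.

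## 1. INTRODUCTION

Sparse component analysis (SCA) seeks to write a data matrix as

$$X=AS,\qquad A\in\mathbb R^{m\times n},\quad S\in\mathbb R^{n\times N},\tag{1}$$

with few nonzero entries in each column of $S$. In blind source separation (BSS) such a factorization is known to exist, and the question is whether $X$ determines it. Uniqueness always means uniqueness up to permuting and rescaling the columns of $A$ and, correspondingly, the rows of $S$.

The main result of Georgiev, Theis and Cichocki [1, Theorem 4] assumes $m\le n\le N$ and a family of hyperplanes with three properties:

- **P1)** Every column of $X$ lies in exactly one of the hyperplanes. Every hyperplane contains $m$ columns, any $m-1$ of which are independent.
- **P2)** Each of $n$ lines $L_1,\dots,L_n$ is the intersection of $m$ of the hyperplanes.
- **P3)** Any $m$ of these lines span $\mathbb R^m$.

It asserts that (1) has a unique solution in which any $m$ columns of $A$ are independent and each column of $S$ has at most $m-1$ nonzero entries. The BSS counterpart [1, Theorem 1] asserts that such an $A$ is determined once every source is active in $m$ groups of $m$ samples. Within a group, the samples share a zero pattern and any $m-1$ are independent.

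**Both assertions are false** (Section 4), and what is proved here is a correction of them. The journal version [2] asks that all hyperplanes spanned by columns of $A$ be sampled. Cohen and Gillis [6] showed that this version also fails, and repaired it for $n=m$.

The closest correct overcomplete results are those of Aharon, Elad and Bruckstein [3], Hillar and Sommer [4], and Garfinkle and Hillar [5]; see also [7]. They assume that the columns of $A$ indexed by the union of any two supports in use are independent. Intersections of subspaces then correspond to intersections of supports. For hyperplanes this correspondence fails as soon as two supports together have more than $m$ indices. I know of no earlier correct proof for sparsity $m-1$ and $n>m\ge3$.

The simplification offered here is to count the subspaces through a vector: only multiples of columns lie in many of them (Lemma 1). This takes one double count and needs no assumption on the matrix. It replaces the main lemma of [4], and requires only $r+1$ independent columns at sparsity $r$, where [4] requires $2r$. The count resembles the usual packing bound for set systems, but I have not seen it used for this problem. The steps that pass from samples to subspaces are known, and are credited and proved where they occur.

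## 2. BLIND SOURCE SEPARATION

The proofs are the same at every sparsity level, so fix $1\le r<m\le n$. The theorems of [1] concern $r=m-1$. The two basic conditions are:

- **A1)** Any $r+1$ columns of $A$ are linearly independent.
- **A2)** Each column of $S$ has at most $r$ nonzero entries.

An *$r$-plane* is a linear subspace of dimension $r$, and an *$r$-set* is an $r$-element subset of $\{1,\dots,n\}$. For a matrix $B$ with columns $b_i$, write $B_I=\operatorname{span}\{b_i:i\in I\}$. Under A1, distinct $r$-sets $I$ give distinct $r$-planes $A_I$. Put

$$h=\binom nr,\qquad p=\binom{n-1}{r-1},\qquad \theta=\frac{np}{2n-r}.$$

Then $np=rh$ and $\theta<p$.

### 2.1. Matrix identification

**Lemma 1 (Recognizing a column).** *Let $B$ be any $m\times n$ matrix, and let $v$ be a vector that is not a multiple of a column of $B$. Then $v$ lies in at most $\theta$ of the $r$-planes spanned by columns of $B$.*

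**Proof.** Suppose $v$ lies in $q$ such planes. For each, choose one $r$-set $I$ such that the plane is $B_I$, and let $\mathcal F$ be the family of these $q$ sets. Fix an index $j$ and label each $I\in\mathcal F$ as follows.

- If $j\in I$, give it the label $I\setminus\{j\}$.
- If $j\notin I$, write $v=\sum_{i\in I}c_ib_i$. At least two coefficients are nonzero. Give $I$ the labels $I\setminus\{i\}$ for two indices with $c_i\ne0$.

Labels of the first kind are distinct from each other. If $J$ is a label of the second kind for $I$, then $B_J+\mathbb Rv=B_I$. Any $I'\in\mathcal F$ containing $J$ therefore has $B_{I'}\supseteq B_I$, so $I'=I$. Hence all the labels are distinct.

The labels are $(r-1)$-sets avoiding $j$, so

$$q+\#\{I\in\mathcal F:j\notin I\}\le p.$$

Summing over $j$ gives $nq+(n-r)q\le np$, that is, $q\le\theta$. ∎

Call an $r$-set $I$ *well sampled* if $S$ has $(r-1)h+1$ columns supported in $I$, any $r$ of which are independent. The next statement corrects [1, Theorem 1].

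**Theorem 1 (Identifiability conditions).** *Let $X=AS$ satisfy A1 and A2, and suppose that every index belongs to more than $\theta$ well-sampled sets. If $X=BT$, where $B$ is any $m\times n$ matrix and $T$ satisfies A2, then $B$ equals $A$ up to permutation and scaling of columns.*

**Proof.** Let $I$ be well sampled. The $h$ spaces $B_J$ with $|J|=r$ cover the columns of $X$. By the pigeonhole principle, used as in [4, 5], one $B_J$ contains $r$ of the $(r-1)h+1$ mixtures coming from $I$. These span $A_I$, so $A_I=B_J$.

Thus each column of $A$ lies in more than $\theta$ of the $r$-planes spanned by columns of $B$. By Lemma 1 it is a multiple of a column of $B$. The $n$ columns of $A$ are pairwise independent, so they account for all $n$ columns of $B$. ∎

### 2.2. Identification of sources

The following is the observation behind [1, Theorem 3], which the counterexamples do not affect.

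**Lemma 2 (Source recovery).** *If $A$ satisfies A1 and $x$ lies in exactly one of the $r$-planes $A_I$, then $As=x$ has exactly one solution with at most $r$ nonzero entries.*

**Proof.** Enlarge the support of such a solution to an $r$-set $J$. Then $x\in A_J$, so $J=I$. The columns indexed by $I$ form a basis of $A_I$, so exactly one solution is supported in $I$. ∎

## 3. SPARSE COMPONENT ANALYSIS

The next theorem corrects [1, Theorem 4]. Its hypotheses concern only the data.

**Theorem 2 (SCA conditions).** *Let $\mathcal H$ be a family of $h$ distinct $r$-planes such that each column of $X$ lies in exactly one of them. Assume that:*

*(i) for some selection $X_0$ of columns of $X$, every member of $\mathcal H$ contains more columns of $X_0$ than does any subspace of dimension at most $r$ that is not a member;*

*(ii) each of $n$ lines $L_1,\dots,L_n$ lies in at least $p$ members of $\mathcal H$;*

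*(iii) any $r+1$ of these lines span a space of dimension $r+1$.*

*Then $X=AS$ for some $A$ and $S$ satisfying A1 and A2. Every factorization $X=BT$, with $B$ any $m\times n$ matrix and $T$ satisfying A2, agrees with this one up to permutation and scaling.*

**Proof.** *Existence.* Let the $i$-th column of $A$ span $L_i$. By (iii), $A$ satisfies A1 and each member of $\mathcal H$ contains at most $r$ of the lines. By (ii), there are at least $np=rh$ incidences between lines and members. So each member contains exactly $r$ lines, and $\mathcal H$ consists of the $h$ planes $A_I$. Lemma 2 now gives exactly one $S$ satisfying A2 and $X=AS$.

*Uniqueness.* Let the weight of a subspace be the number of columns of $X_0$ in it. The weights of the members of $\mathcal H$ are positive and sum to the number $N_0$ of columns of $X_0$. By (i), any other family of at most $h$ subspaces of dimension at most $r$ has total weight less than $N_0$, and so cannot cover $X_0$. The spaces $B_J$ with $|J|=r$ do cover $X_0$. They are therefore exactly the members of $\mathcal H$.

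Since $p>\theta$, Lemma 1 shows that each of the $n$ distinct lines $L_i$ is spanned by a column of $B$. After permuting and rescaling, $B=A$, and hence $T=S$. ∎

The counts $h$ and $p$, and the idea of the existence argument, are as I recall them from [2]. The comparison of weights follows [3] and [4, Theorem 2]. Given $\mathcal H$ and (i), conditions (ii) and (iii) are also necessary for existence, because that comparison forces $\mathcal H=\{A_I\}$.

Condition (i) holds in two natural situations. For $r=m-1$, the second keeps the $m$ samples per hyperplane of [1].

**Corollary.**

*(a) In Theorem 2, condition (i) holds if every member of $\mathcal H$ contains $(r-1)h+1$ columns of $X$, any $r$ of which are independent.*

*(b) Fix $A$ satisfying A1. Assign an $r$-set to each of the $N$ samples, using every $r$-set at least $r+1$ times. The matrices $S$ whose columns are supported in the assigned sets form a space $\mathbb R^{rN}$. For Lebesgue-almost every such $S$, the matrix $X=AS$ satisfies all hypotheses of Theorem 2, so its factorization is unique.*

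**Proof.** (a) Let $X_0$ consist of the $h$ given groups of columns. A subspace of dimension at most $r$ that is not in $\mathcal H$ contains at most $r-1$ columns from each group. It therefore contains at most $(r-1)h$ in all.

(b) Take $\mathcal H=\{A_I\}$ and let $L_i$ be spanned by the $i$-th column of $A$, so that (ii) and (iii) hold. Proper subspaces of $A_I$ have measure zero in $A_I$. So, for almost every $S$, each column of $X$ lies in only one member of $\mathcal H$, and any $r$ columns with the same assigned set are independent.

Next, as in [4, Lemma 3], consider $r+1$ samples whose sets $I_0,\dots,I_r$ are not all equal, ordered so that $I_0\ne I_r$. Choose $i_0\in I_0\setminus I_r$. Then, for $t=1,\dots,r$, choose $i_t\in I_t$ different from the earlier choices. This is possible because at most $r-1$ earlier choices lie in $I_t$.

If the source vectors are the unit vectors $e_{i_0},\dots,e_{i_r}$, the mixtures are independent by A1. The Gram determinant of these $r+1$ mixtures is thus a nonzero polynomial in $S$, and vanishes only on a null set.

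There are finitely many choices of samples. Hence, for almost every $S$, a subspace of dimension at most $r$ containing $r+1$ columns of $X$ must belong to $\mathcal H$. This gives (i) with $X_0=X$. ∎

## 4. EXAMPLES

Throughout this section $r=m-1$.

### 4.1. Complete case

For $n=m=3$, Cohen and Gillis [6, Example 1] take the nine points where the side lines of one triangle cross those of another. Either triangle serves as a dictionary, which refutes the identifiability claim of [2]. This configuration does not satisfy P2, since only two sides pass through each vertex.

For $n=m$, Theorem 1 asks for $m(m-2)+1$ samples per hyperplane. This agrees with their bound at sparsity $m-1$. Examples 1 and 4 below adapt their construction to $n>m$.

### 4.2. Overcomplete case

**Example 1 (Uniqueness fails, even with every hyperplane sampled).** Let $m=3$ and $n=4$. Identify a point $(x,y)$ with the vector $(x,y,1)^{\mathsf T}$, so that lines in the plane correspond to hyperplanes in $\mathbb R^3$. Let the columns of $A$ be the corners of the square $[0,1]^2$, and those of $B$ the corners of $[2,3]\times[4,5]$. Pairs of corners span the lines

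$$\begin{aligned}
A:&\quad x=0,\ \ x=1,\ \ y=0,\ \ y=1,\ \ y-x=0,\ \ x+y=1;\\
B:&\quad x=2,\ \ x=3,\ \ y=4,\ \ y=5,\ \ y-x=2,\ \ x+y=7.
\end{aligned}$$

Let the columns of $X$ be the points where a line of $A$ crosses a line of $B$. Ten of the 36 pairs are parallel. Lines of one family cross each other only in their own closed square, which the other family misses. So there are 26 distinct points, each on exactly one line of each family, and every line carries four or five of them.

Distinct points give independent vectors, each corner lies on three lines, and no three corners of a square are collinear. Thus P1–P3 hold. Yet $X=AS=BT$, both factorizations satisfy A1 and A2, and no column of $B$ is a multiple of a column of $A$. This refutes [1, Theorem 4].

The three lines through each corner also supply three groups of three samples in which that source is active. So the example refutes [1, Theorem 1] as well.

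**Example 2 (Existence fails if the hyperplanes are not counted).** Add $x=2$ to the six lines of $A$ above. Take seven points on each of the seven lines, avoiding crossings. Then P1–P3 hold with $n=4$.

A factorization satisfying A2 would cover the data by six subspaces of dimension at most two. Each of the seven hyperplanes would have two of its data points in one of these subspaces, and so would equal it. This is impossible.

**Example 3 (With $m$ hyperplanes per source, no amount of data need suffice).** Let $m=4$, $n=5$ and $A=(e_1,e_2,e_3,e_4,\ e_1+e_2+e_3+e_4)$, which satisfies A1. Consider these seven hyperplanes.

| Equation | Indices of spanning columns |
|---|---|
| $x_1=x_2$ | 3, 4, 5 |
| $x_2=0$ | 1, 3, 4 |
| $x_3=0$ | 1, 2, 4 |
| $x_4=0$ | 1, 2, 3 |
| $x_1=x_3$ | 2, 4, 5 |
| $x_1=x_4$ | 2, 3, 5 |
| $x_3=x_4$ | 1, 2, 5 |

Every column lies in at least four of them, and the first four listed for a column intersect in its span. So P2 and P3 hold.

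The invertible map $R(x)=(x_1,\,x_1-x_2,\,x_3,\,x_4)$ exchanges the first two hyperplanes and preserves the other five. Hence $RA$ satisfies A1, and its columns span the same seven hyperplanes. Its column $e_1+e_2$ is not a multiple of a column of $A$. Every data set in these hyperplanes therefore has two inequivalent factorizations, however large or generic it is.

Here $\theta=30/7$, so Theorem 1 asks for five hyperplanes per source. The example shows that four do not suffice.

**Example 4 (The deterministic sample count is sharp).** Let $n\ge m\ge3$ and let $A$ satisfy A1. Choose an invertible $C$ and put $B=C^{-\mathsf T}A$. The normals of the hyperplanes of $B$ are the images under $C$ of those of $A$.

For almost every $C$, the normals of any two distinct hyperplanes from one family and any one from the other are independent. Indeed, each such requirement says that a Gram determinant is nonzero, and this is a nonzero polynomial in $C$ because $m\ge3$. Fix such a $C$. For hyperplanes $H$ of $A$ and $G$ of $B$, the space $H\cap G$ then has dimension $m-2$ and lies in no other hyperplane of either family.

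Choose $m-2$ points in every $H\cap G$, one at a time. Require each new point to avoid all other hyperplanes of both families, and every span of at most $m-2$ earlier points of $H$. Such a span could contain $H\cap G$ only if $m-2$ earlier points lay in $H\cap G$, which is not yet the case. So only finitely many proper subspaces of $H\cap G$ are excluded, and the choice is possible.

Each hyperplane of $A$ now contains $(m-2)h$ points, any $m-1$ of which are independent, and each point lies in just one of these hyperplanes. Both $A$ and $B$ represent the data with sources satisfying A2. They are inequivalent because their hyperplanes differ. Thus, for $r=m-1\ge2$, the number $(r-1)h+1$ cannot be lowered in Theorem 1 or in part (a) of the Corollary.

## 5. CONCLUSION

The SCA theorem of [1] needs two separate repairs. Examples 2 and 3 show that the conditions on the family of hyperplanes must be strengthened. Examples 1 and 4 show that, even when every hyperplane is sampled, one must either exclude exceptional data or take more samples.

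With these repairs the theorem follows from counting. The samples single out the subspaces, and the number of subspaces through a line singles out the columns.

## 6. REFERENCES

[1] P. Georgiev, F. Theis and A. Cichocki, "Blind source separation and sparse component analysis of overcomplete mixtures," *Proc. ICASSP*, vol. 5, pp. 493–496, 2004.

[2] P. Georgiev, F. Theis and A. Cichocki, "Sparse component analysis and blind source separation of underdetermined mixtures," *IEEE Trans. Neural Networks*, vol. 16, no. 4, pp. 992–996, 2005.

[3] M. Aharon, M. Elad and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, pp. 48–67, 2006.

[4] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inform. Theory*, vol. 61, no. 11, pp. 6290–6297, 2015. arXiv:1106.3616.

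[5] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Processing*, vol. 67, 2019. arXiv:1606.06997.

[6] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, no. 3, pp. 518–536, 2019. arXiv:1808.08765.

[7] K. Peng, J. Kleinberg and N. Garg, "A testable theory of atomic features," arXiv:2610.05794, 2026.

Numbered statements in [4] and [6] are cited from the arXiv versions.
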